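# Exact subsampling for Bayesian model selection with an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chain Monte Carlo (MCMC) for Bayesian model selection evaluates a marginal likelihood on all $n$ observations at every step. We show that these evaluations can be avoided without changing the chain. After nearly linear preprocessing, which succeeds with high probability, the full-data chain with Barker's acceptance rule can be simulated exactly from subsamples. The expected number of observations read per step is polynomial in the model size $k$, in logarithmic factors, and in the log posterior odds against the starting model. At most $k$ automatic restarts remove the last dependence.

For linear regression the result holds for every design and every response, with any number of covariates and however multimodal the posterior is. For logistic regression the cost also involves one curvature parameter. The target may use either exact marginal likelihoods or their BIC approximation. Two lower bounds show, for schemes that summarise covariates separately, that the dependence on the starting model and on the curvature cannot be dropped.

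**Keywords:** Bayesian model selection · Marginal likelihood · Subsampling · MCMC · Tall data

## 1 Introduction

Data enter Bayesian model selection through the marginal likelihood (MLIK)

$$p(\mathbf y\mid m)=\int p(\mathbf y\mid m,\beta)\,p(\beta\mid m)\,d\beta ,$$

which defines the posterior $\pi(m)\propto p(\mathbf y\mid m)p(m)$ over models $m$. With $p$ covariates there are $2^p$ models, so $\pi$ is usually explored by MCMC. Each step fits a model to all $n$ observations, and the cost of $T$ steps grows like $nT$.

Lachmann, Storvik, Frommlet and Hubin (2022) proposed to fit each model by stochastic optimisation and to keep the best MLIK found for it so far. They proved that the renormalised estimates of $\pi$ converge, without a rate. Their result for visit frequencies rests on conditions that were left unverified, and they observed that convergence can become very slow. Their algorithm also still evaluates the likelihood on all observations for every proposal. They suggested subsampling this evaluation too, and noted that their theory would then fail.

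The difficulty is that a log MLIK has order $n$, while an acceptance decision depends on it at order one. Sketches for sparse regression control the relative error (Mai et al., 2023), which is too coarse for this purpose. The same authors show that no single small subsample preserves all sparse models. Approximate Laplace approximations (Rossell et al., 2021) are fast, but change the target.

Exact subsampling methods within one model obtain the required accuracy from control variates centred at a mode (Cornish et al., 2019; Prado et al., 2024). Their cost analyses assume regular covariates and a posterior that concentrates at that mode. Piecewise deterministic samplers for variable selection also allow exact subsampling (Bierkens et al., 2023; van den Bergh and Marsman, 2026), with different dynamics. We know of no earlier method that reproduces a full-data chain on models at polylogarithmic cost per step for arbitrary designs.

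This paper gives such a method. Let $k$ bound the number of covariates involved in a step, and let $L$ denote the logarithmic factor defined in Section 2. We use $O(np\log^2n)$ operations of preprocessing and at most $k+1$ full-data fits and gradient evaluations. Beyond that, a step reads on average

$$O(k^6L^4/\kappa^2)$$

observations (Theorem 3). Here $\kappa=1$ in linear regression. In logistic regression $\kappa$ is at least the smallest fitted variance in those fits. We do not assume that any model is true or that the design is well conditioned, and $p$ may exceed $n$.

The proof rests on two findings. First, probable models always have nearly the same fitted values, even when they share no covariates. One fitted model is therefore a control variate for the whole posterior. Second, a log MLIK has a cheap estimator that is both exactly unbiased and surely within $\varepsilon$ of the truth (Theorem 1).

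Section 2 defines the model and proves the first finding. Section 3 constructs the estimator and combines it with MCMC. Section 4 gives two examples that yield lower bounds, and Section 5 discusses limitations.

## 2 Model selection in generalised linear models

### 2.1 The model

The design $X\in\mathbb R^{n\times p}$, with rows $x_i$ and columns $X_j$, and the response $\mathbf y$ are fixed. A model is a set $m\subset\{1,\dots,p\}$, and $\mathbb R^m$ is the space of coefficient vectors supported on it. Observation $i$ has negative log-likelihood $\ell_i(x_i^\top\beta)$. We assume the following throughout.

**Condition 1.** Each $\ell_i$ is bounded below and three times differentiable, with $|\ell_i'''|\le\ell_i''\le1$.

This covers linear regression with known variance, after rescaling, and logistic regression. Offsets are allowed, and Corollary 1 treats unknown variance. As in Bach (2010), the condition implies

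$$e^{-|u|}\ell_i''(\eta)\le\ell_i''(\eta+u)\le e^{|u|}\ell_i''(\eta).\tag{1}$$

The model prior satisfies $0\le c_0(m):=\log\{p(\emptyset)/p(m)\}\le\lambda_0|m|$. Examples are independent inclusion with probability at most $1/2$ and the uniform prior on model size. Put $F(\beta)=\sum_i\ell_i(x_i^\top\beta)$. We consider two targets.

**(B) The BIC approximation.** Here $f=F$ and

$$V_m(f)=\inf_{\mathbb R^m}f,\qquad c(m)=c_0(m)+\tfrac{|m|}2\log n,\qquad\lambda=\lambda_0+\tfrac12\log n .$$

**(G) The exact MLIK under independent $N(0,\tau^2)$ coefficients.** Here $f=F+\|\beta\|^2/(2\tau^2)$, $c=c_0$ and

$$V_m(f)=-\log\int_{\mathbb R^m}\frac{e^{-f(\beta)}\,d\beta}{(2\pi\tau^2)^{|m|/2}},\qquad\lambda=\lambda_0+\tfrac12\log\big(1+\tau^2\max_j\|X_j\|^2\big).$$

Write $V_m=V_m(f)$, $v_m=\inf_{\mathbb R^m}f$ and $E(m)=V_m+c(m)$. The target is $\pi(m)\propto e^{-E(m)}$. In both cases

$$v_m\le V_m\le E(m)\le v_m+\lambda|m|.\tag{2}$$

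For (G), this follows from $\tau^{-2}I\preceq\nabla^2f\preceq\tau^{-2}I+X^\top X$ and Hadamard's determinant inequality.

Fix a failure probability $\delta\in(0,1)$ and put $L=1+\lambda+\log(np/\delta)$. All constants implied by $O(\cdot)$ are absolute.

### 2.2 MCMC on the model space

Let $q$ be any proposal kernel. The *full-data chain* $P$ proposes $m'\sim q(\cdot\mid m)$ and accepts with the probability of Barker (1965),

$$\frac{re^{-V_{m'}}}{e^{-V_m}+re^{-V_{m'}}},\qquad r=e^{c(m)-c(m')}\frac{q(m\mid m')}{q(m'\mid m)}.\tag{3}$$

This chain is reversible with respect to $\pi$. The probability (3) is at least half of the Metropolis–Hastings probability, so the spectral gap of $P$ is at least half of the Metropolis–Hastings gap.

We measure cost by the number of rows read, and Remark 1 accounts for the remaining work. As in the definition of $P$, we treat arithmetic, convex minimisation and the evaluation of $V_m$ on a given data set as exact.

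### 2.3 One anchor for all models

An *anchor* is a model $m_0$ together with a fit $\beta_0\in\mathbb R^{m_0}$ such that $f_0:=f(\beta_0)\le v_{m_0}+1$. The fit comes from a fixed deterministic routine. We store $\nabla F(\beta_0)$, at a cost of $O(np)$. Define

$$\Gamma=E(m_0)-\min_mE(m),\qquad w_i=\ell_i''(x_i^\top\beta_0),\qquad\rho(\Delta)=\sum_i\min(\Delta_i^2,1).$$

Let $\kappa_k(m_0)$ be the largest $\kappa\le1$ such that

$$\sum_iw_i\min(\Delta_i^2,1)\ge\kappa\,\rho(\Delta)$$

for every linear combination $\Delta$ of at most $k$ columns of $X$. We always have $\kappa_k\ge\min_iw_i$, and $\kappa_k=1$ in linear regression. The algorithms need to know neither $\Gamma$ nor $\kappa_k$.

From now on, $\Delta=X(\beta-\beta_0)$ and $J(\beta,\beta')=f(\beta)+f(\beta')-2f\big(\tfrac{\beta+\beta'}2\big)$.

**Lemma 1.** *For every $\beta$, we have $J(\beta,\beta_0)\ge\frac1{11}\sum_iw_i\min(\Delta_i^2,1)$.*

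*Proof.* If $|\Delta_i|\le1$, then $\ell_i''\ge w_i/e$ on the relevant segment by (1), so row $i$ contributes at least $w_i\Delta_i^2/(4e)$. By convexity, its contribution does not decrease as $\Delta_i$ moves away from zero. The prior term in (G) contributes a nonnegative amount, and $4e<11$. ∎

**Proposition 1.** *Let $m_0$ and $m$ be independent draws from $\pi$, with fits $\beta_0$ and $\beta$ from the routine above. With probability at least $1-2e^{1-x}$,*

$$\sum_iw_i\min(\Delta_i^2,1)\le22\big\{(\lambda+\log p)\,|m\cup m_0|+x+1\big\}.$$

*Moreover, $\Gamma\le|m_0|\log p+x$ with probability at least $1-e^{1-x}$.*

*Proof.* We have $\sum_mp^{-|m|}\le e$. Hence the models with $\pi(m)<p^{-|m|}e^{-x}$ have total probability at most $e^{1-x}$. Every other model satisfies $E(m)-\min E\le-\log\pi(m)\le|m|\log p+x$, which proves the second claim.

The midpoint of $\beta$ and $\beta_0$ belongs to the model $m\cup m_0$. By (2), the value of $f$ there is at least $\min E-\lambda|m\cup m_0|$. Also $f(\beta)\le E(m)+1$ and $f_0\le E(m_0)+1$. Now apply Lemma 1. ∎

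Thus two probable models cannot have very different fitted values, since their union would then be far more probable than either. The midpoint argument is familiar from aggregation theory (Audibert, 2007). The truncation in $\rho$ is needed because, under separation, a few logistic predictors can be arbitrarily far apart.

## 3 Exact subsampling on the model space

We add empty rows, with $x_i=0$ and $\ell_i=0$, so that $n\ge2$ is a power of two. A *dyadic interval* is a set of rows obtained by repeatedly halving $\{1,\dots,n\}$. We write $X_I$ for the rows in such an interval $I$.

### 3.1 Sampling rows for any set of covariates

Different models depend on different rows, so the sampling distribution must be built when a model is proposed. We use randomised Hadamard transforms (Ailon and Chazelle, 2009) and a tree search of the kind used in leverage score sampling (for example, Bharadwaj et al., 2023).

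**Lemma 2.** *Let $\gamma=1/(8\log_2n)$. In $O(np\log^2n)$ operations one can store sketches $\Phi_{I,k}X_I$ with $O(k^2L^4)$ rows, for all dyadic intervals $I$ and powers of two $k<2p$, with the following property. With probability at least $1-\delta/2$,*

$$(1-\gamma)\|X_Iu\|^2\le\|\Phi_{I,k}X_Iu\|^2\le(1+\gamma)\|X_Iu\|^2$$

*for all $I$, all $k$ and all $u$ with at most $k$ nonzero entries.*

*Proof.* Multiply the rows of $X_I$ by random signs and apply the orthogonal Hadamard transform. Doing this for every $I$ takes $O(np\log^2n)$ operations. The sketch consists of $r_k$ independently and uniformly chosen transformed rows, multiplied by $(|I|/r_k)^{1/2}$. If $|I|\le r_k$, it consists of all transformed rows.

Fix a unit vector. By Hoeffding's inequality, all its squared transformed coordinates are at most $2\log(2n/\delta')/|I|$, except with probability $\delta'$. By Chernoff's inequality, its sketch then has squared norm within $\gamma/2$ of one, except with probability $\delta'$, for some $r_k=O(\gamma^{-2}\log^2(2n/\delta'))$.

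Apply this to a $1/4$-net, with at most $9^k$ points, of the unit sphere in the span of each set of at most $k$ columns. Passing from the net to the sphere at most doubles the error. There are at most $(p+1)^k$ sets and $2n$ intervals, so $\log(1/\delta')=O(kL)$ suffices for a union bound, including the sum over $k$. ∎

We condition on this event. Fix a set $A\supset m_0$. In Sections 3.1 and 3.2, $k$ denotes $\max(|A|,1)$ rounded up to a power of two.

**Coordinates.** Suppose that some rows have been removed, and let $R$ be the set of remaining rows. Split $R$ into its maximal dyadic intervals. Each removed row creates at most $\log_2n$ of them. Stack their sketches, restricted to the columns in $A$, into a matrix $Y$ of rank $d\le k$. If $d=0$, the rows in $R$ contribute a constant to $f$ on $\mathbb R^A$, and no sampling is needed.

Otherwise, let $U$ be an orthonormal basis of the range of $Y$. Put $W=Y^+U$ and $z=z(\beta)=U^\top Y(\beta-\beta_0)$ for $\beta\in\mathbb R^A$. By Lemma 2, $Y$ has the same kernel as the submatrix of $X$ with rows $R$ and columns $A$. Therefore, with $b_i=W^\top x_{i,A}$,

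$$\Delta_i=b_i^\top z\quad(i\in R),\qquad\tfrac78\|\Delta_R\|^2\le\|z\|^2\le\tfrac98\|\Delta_R\|^2.\tag{4}$$

**Sampling probabilities.** Give a dyadic interval $I\subset R$ the mass $\|\Phi_{I,k}X_{I,A}W\|_F^2$. This lies within a factor $1\pm\gamma$ of $\sum_{i\in I}\|b_i\|^2$, and the masses of the maximal intervals sum to $d$. Choose a maximal interval in proportion to its mass, and then repeatedly choose one of the two halves in proportion to theirs. The probability $s_i$ of reaching row $i$ satisfies

$$s_i\ge(1-\gamma)(1-2\gamma)^{\log_2n}\frac{\|b_i\|^2}{d}\ge\frac{\|b_i\|^2}{2k},\qquad\text{so}\qquad\Delta_i^2\le2ks_i\|z\|^2.\tag{5}$$

In left-to-right order, row $i$ occupies a half-open subinterval of $[0,1)$ of length $s_i$. One descent finds the subinterval of a given row, or the row containing a given point. All rows with $s_i\ge s$ are found by locating the multiples of $s$.

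The next lemma isolates the few predictors that may move far. It is a version of the heavy-coordinate structure used for Tukey regression by Clarkson, Wang and Woodruff (2019).

**Lemma 3.** *Let $G\ge1$ be an integer. Starting from all rows, perform $G$ rounds. In each round, recompute the $s_i$ and remove the rows with $s_i\ge1/(3kG)$. This removes at most $3kG^2$ rows. On the final set $R$, every $\beta\in\mathbb R^A$ with $\rho(\Delta)\le G$ satisfies $\|\Delta_R\|^2\le G$.*

*Proof.* Each round removes at most $3kG$ rows. Suppose that $\rho(\Delta)\le G$ and that, in some round, the largest remaining coordinate has $|\Delta_i|>1$. Then $\|\Delta_R\|^2\le\Delta_i^2\rho(\Delta)\le\Delta_i^2G$. By (4) and (5), $s_i\ge1/(3kG)$, so row $i$ is removed. At most $G$ coordinates exceed one in absolute value, so none remains after $G$ rounds. Hence $\|\Delta_R\|^2\le\rho(\Delta)$. ∎

### 3.2 Estimating the MLIK from subsamples

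We work in stages $G=1,2,4,\dots$. At stage $G$, apply Lemma 3 and compute $z$ and $s_i$ for the final set $R$. Put

$$Q=\{\beta\in\mathbb R^A:\|z\|_\infty\le2\sqrt G\},\qquad H=8k^2G,$$

and let $\partial Q$ be the set where $\|z\|_\infty=2\sqrt G$. By Lemma 3 and (4),

$$\rho(\Delta)>G\quad\text{on }\partial Q.\tag{6}$$

Call a row *light* if it belongs to $R$ and $s_i\le1/H$. The other rows are *heavy*, and there are at most $3kG^2+H$ of them. By (5), light rows satisfy $\Delta_i^2\le Hs_i\le1$ on $Q$.

**Subsamples.** We distribute $M=2n$ *tickets*. Each row receives one. The other $n$ tickets go to the rows containing the points $0,1/n,\dots,(n-1)/n$. A row $i\in R$ thus holds $n_i\ge ns_i$ tickets. Let

$$D_i(u)=\ell_i(x_i^\top\beta_0+u)-\ell_i(x_i^\top\beta_0)-u\,\ell_i'(x_i^\top\beta_0).$$

For a ticket $j$ held by row $i$, put $\phi_j(z)=(M/n_i)D_i(b_i^\top z)$ if the row is light, and $\phi_j=0$ otherwise. For a set $S$ of tickets, define

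$$e_S(z)=\frac1{|S|}\sum_{j\in S}\phi_j(z)-\sum_{i\text{ light}}D_i(b_i^\top z),\qquad f_S(\beta)=f(\beta)+e_S(z(\beta)).$$

Since $F(\beta)=F(\beta_0)+\nabla F(\beta_0)^\top(\beta-\beta_0)+\sum_iD_i(\Delta_i)$, the function $f_S$ is convex. It can be computed from the stored gradient, the heavy rows and the holders of $S$. Also $f_S(\beta_0)=f_0$, and $f_S=f$ when $S$ contains all tickets.

During preprocessing we draw one uniform permutation of the ticket numbers. *Blocks* are the sets obtained by repeatedly halving the permuted list. Fix $0<\varepsilon\le1/8$ and put $\zeta=\varepsilon/13$. Let $K=K(G)$ be $C_0k^4G^2L/\varepsilon^2$ rounded up to a power of two, where $C_0$ is a large absolute constant. A block has *level* $l\ge0$ if its size is $2^lK$. Finally, put

$$\Psi(z)=\frac1{11}\sum_{i\text{ light}}w_i(b_i^\top z)^2.$$

**Lemma 4.** *With probability at least $1-\delta/2$, the following holds for all $m_0\subset A$, all stages with $K<M$, and all blocks $S$ of each level $l$. For all $z,z'\in[-2\sqrt G,2\sqrt G]^d$,*

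$$|e_S(z)|\le\zeta2^{-l/2},\qquad|e_S(z)-e_S(z')|\le\Psi(z-z')+\zeta2^{-l}.\tag{7}$$

*Proof.* The functions $\phi_j$ do not depend on the permutation, so a block is a uniform sample of size $N=2^lK$ without replacement. Bernstein's inequality applies to such samples (Hoeffding, 1963, Theorem 4). For a population with range $b$ and variance $\sigma^2$, it bounds the error of the sample mean by $\sigma\sqrt{2\Lambda/N}+b\Lambda/N$, except with probability $2e^{-\Lambda}$.

We have $0\le D_i(u)\le u^2/2$ and $M/n_i\le2/s_i$. Hence $0\le\phi_j(z)\le H$. By (4), the population mean is at most $3kG$, so the variance is at most $24k^3G^2$.

For the differences, (1) gives $|D_i'(u)|\le ew_i|u|$ when $|u|\le1$. The second moment of $\phi_j(z)-\phi_j(z')$ is therefore at most

$$\sum_{i\text{ light},\ s_i>0}\frac2{s_i}\,e^2w_i^2Hs_i\,\{b_i^\top(z-z')\}^2\le22e^2H\,\Psi(z-z').$$

By the inequality of arithmetic and geometric means, the Bernstein bound for the differences is at most $\Psi(z-z')+O(H\Lambda/N)$. If $\Lambda=O(kL)$ and $C_0$ is large enough, both inequalities in (7) thus hold at fixed $z,z'$ with $\zeta/2$ in place of $\zeta$.

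By (4) and (5), all functions involved have Lipschitz constant $O(k^{3/2}G^{1/2})$ on the cube. Since $K<M$, each of $k$, $G$ and $1/\varepsilon$ is at most $2n$. A grid of $n^{O(k)}$ points therefore gives a total discretisation error below $\zeta/(2M)$. For each $k$ there are at most $(2p+1)^k$ pairs $(m_0,A)$, $M$ stages and $2M$ blocks. Hence $\Lambda=O(kL)$ suffices for a union bound over all of them and all pairs of grid points, including the sum over $k$. ∎

We say that preprocessing *succeeds* if the events in Lemmas 2 and 4 both hold. This has probability at least $1-\delta$.

The following algorithm enlarges the subsample until it can certify its answer. Its threshold $\theta$ lets it dismiss a poor model without estimating that model accurately. Put $\mu=2k+2\log(M/\zeta)+1$.

> **Algorithm 1: comparing a model with a threshold.**
> The input is a model $m$ and $\theta\in(-\infty,\infty]$. Put $A=m\cup m_0$. For $G=1,2,4,\dots$:
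>
> 1. If $K\ge M$, or if $d=0$ occurs, compute and return $a(m)=V_m$ exactly.
> 2. Let $\hat f=f_S$ for the first block $S$ of level zero. Compute $\hat v=\inf_{\mathbb R^m}\hat f$. Compute the infimum $B$ of $\hat f$ over the $2d$ hyperplanes $\{z_j=\pm2\sqrt G\}$ in $\mathbb R^A$.
> 3. If $B\ge\max(f_0,\hat v)+\mu$, return $a(m)=V_m(\hat f)-2\varepsilon$.
> 4. If $B\ge\max(f_0,\theta+1)+\mu$, return the statement "$a(m)>\theta$".

Given the preprocessing and the anchor, $a(m)$ denotes the deterministic value returned when $\theta=\infty$.

**Theorem 1.** *If preprocessing succeeds, the following hold for every anchor and every model.*

*(i) We have $V_m-3\varepsilon\le a(m)\le V_m$, and any statement returned in step 4 is correct.*

*(ii) If $a(m)$ is returned at stage $G$, one can draw independent copies of a variable $Z$ with*

$$\mathbb EZ=V_m,\qquad a(m)\le Z\le a(m)+4\varepsilon\quad\text{surely}.$$

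*Each copy reads $O(K(G)L)$ rows on average.*

*(iii) Algorithm 1 reads $O(K(G))$ rows, where its last stage satisfies*

$$G=O\!\left(\frac{kL+\Gamma+(\min(\theta,V_m)-f_0)_+}{\kappa_{|A|}(m_0)}\right).$$

*Proof.* If step 1 returns, take $Z=V_m$. For the other cases we use the following consequence of convexity. If a convex function is at least $b$ on $\partial Q$, and at most $b$ at $\beta_0$, then it is at least $b$ outside $Q$. Together with (7), this shows that whenever $B\ge f_0+\mu$,

$$f_S\ge B-2\zeta\quad\text{on }\mathbb R^A\setminus Q\tag{8}$$

for every block $S$ of any level. This includes $f$ itself.

*Expansion of $V_m(f_S)$.* Suppose that step 3 returns. Then $\hat v\le B-\mu$, and this infimum is approached within $Q$. By (7) and (8), every block satisfies

$$f_S\ge\inf_{\mathbb R^m}f_S+\mu-1\quad\text{on }\mathbb R^m\setminus Q.\tag{9}$$

We claim that there is a probability measure $\nu$ on $Q$, not depending on $S$, such that at level $l$

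$$\Big|V_m(f_S)-V_m-\int e_S\,d\nu\Big|\le3\zeta2^{-l}.\tag{10}$$

For (B), let $\nu$ be the point mass at some $\beta^*\in\mathbb R^m$ with $f(\beta^*)\le v_m+\zeta/M$. By (9), $\beta^*\in Q$, and all infima may be restricted to $Q$. Write $z^*=z(\beta^*)$. On light rows, $\ell_i''\ge w_i/e$ throughout $Q$. Hence, for $\beta\in Q\cap\mathbb R^m$,

$$f(\beta)-f(\beta^*)\ge J(\beta,\beta^*)-2\zeta/M\ge\Psi(z-z^*)-2\zeta/M .$$

The second inequality in (7) now gives $f_S(\beta)\ge v_m+e_S(z^*)-3\zeta2^{-l}$. In the other direction, $f_S(\beta^*)\le v_m+e_S(z^*)+\zeta/M$. This proves (10).

For (G), let $h=f_S-\min_{\mathbb R^m}f_S$, with minimiser $\beta_S$. Convexity gives $h((\beta+\beta_S)/2)\le h(\beta)/2$, so $\int e^{-h/2}\le2^k\int e^{-h}$, with integrals over $\mathbb R^m$. By (9), the fraction of $\int e^{-f_S}$ that lies outside $Q$ is at most $2^ke^{-(\mu-1)/2}\le\zeta/M$.

Let $\nu\propto e^{-f}$ on $Q\cap\mathbb R^m$. Then $V_m(f_S)-V_m$ is within $2\zeta/M$ of $-\log\int e^{-e_S}d\nu$. By Jensen's inequality, Hoeffding's lemma and the first inequality in (7), the latter is within $\zeta^22^{-l}/2$ of $\int e_S\,d\nu$. This proves (10) again.

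*The estimator.* For a block $S$ of level $l\ge1$ with halves $S'$ and $S''$, put

$$\partial V(S)=V_m(f_S)-\tfrac12\{V_m(f_{S'})+V_m(f_{S''})\}.$$

Since $e_S=(e_{S'}+e_{S''})/2$, the integrals in (10) cancel, and $|\partial V(S)|\le9\zeta2^{-l}$.

Draw $l\ge1$ with probability $2^{-l}$, and draw uniform blocks $S^0$ and $S^l$ of levels $0$ and $l$. Put

$$Z=V_m(f_{S^0})+2^l\,\partial V(S^l),$$

where the last term is zero if $2^lK>M$. This is the antithetic multilevel construction of Blanchet and Glynn (2015). Here (10) makes it bounded.

The expectation of $Z$ telescopes to the value for the full set of tickets, which is $V_m$. By (7) and (10), every block of level zero has $|V_m(f_S)-V_m|\le4\zeta$. Hence $|Z-V_m|\le13\zeta=\varepsilon$ and $V_m-3\varepsilon\le a(m)\le V_m-\varepsilon$. Each of the $O(L)$ levels contributes $O(K)$ to the expected number of rows. This proves (ii) and the first claim in (i).

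*Step 4.* If step 4 returns, then step 3 has failed although $B\ge f_0+\mu$. Thus $\hat v>B-\mu\ge\theta+1$. By (7) and (8),

$$V_m\ge v_m\ge\theta+1-2\zeta .\tag{11}$$

Therefore $a(m)\ge V_m-3\varepsilon>\theta$, which completes (i).

*The last stage.* Put $\theta'=\min(\theta,V_m)$. The algorithm stops as soon as $B\ge\max(f_0,\theta'+1)+\mu$. This is clear if $\theta'=\theta$. If $\theta'=V_m$, a failure of step 3 would give (11) with $V_m$ in place of $\theta$, which is impossible.

Let $\omega=f_0-\inf_Qf$ and $\kappa=\kappa_{|A|}(m_0)$. For $\beta\in\partial Q$, Lemma 1 and (6) give

$$f(\beta)=J(\beta,\beta_0)+2f\big(\tfrac{\beta+\beta_0}2\big)-f_0\ge f_0-2\omega+\kappa G/11 .$$

By (7) and convexity, $B\ge f_0-2\omega+\kappa G/11-\zeta$ whenever this number is at least $f_0$. A stage at which the algorithm does not stop must therefore satisfy

$$\kappa G/11<2\omega+\mu+2+(\theta'-f_0)_+ .\tag{12}$$

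Here $\mu=O(kL)$ because $K<M$. Applying (2) to the union model $A$ gives

$$\omega\le f_0-v_A\le E(m_0)+1-E(A)+\lambda|A|\le\Gamma+\lambda k+1.\tag{13}$$

This bounds the last stage. The number of rows per stage is $O(K(G))$, and these bounds grow geometrically, so (iii) follows. ∎

### 3.3 Combining MCMC and the estimator

Take $\varepsilon=1/8$. We combine Theorem 1 with the two-coin method of Gonçalves, Łatuszyński and Roberts (2017) and the Poisson coin of Beskos, Papaspiliopoulos and Roberts (2006).

> **Algorithm 2: one step from $m$.**
> Compute $a(m)$, draw $m'\sim q(\cdot\mid m)$, and compute $r$ from (3). If $r=0$, stay at $m$. Otherwise repeat:
>
> 1. Draw a standard logistic variable $\xi$ and put $\theta=a(m)+\log r+\xi$.
> 2. Use Algorithm 1 to decide whether $a(m')\le\theta$. If so, put $m^*=m'$. Otherwise put $m^*=m$.
> 3. Draw a Poisson$(4\varepsilon)$ number of copies of $Z$ for $m^*$. Each copy independently issues a veto with probability $\{Z-a(m^*)\}/(4\varepsilon)$. If there is no veto, end the step at $m^*$.

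Let $C_t$ be the number of rows read in step $t$, and call $k_t=|m_0\cup m\cup m'|$ the *size* of that step.

**Theorem 2.** *If preprocessing succeeds, then for every anchor and every proposal kernel, Algorithm 2 has exactly the transition kernel $P$. If it is started at $m_0$, then for all $t$ and all $k\ge1$,*

$$\mathbb E\big[C_t\,\mathbb 1(k_t\le k)\big]=O\!\left(\frac{k^4L^2(kL+\Gamma)^2}{\kappa_k(m_0)^2}\right).$$

*Proof.* A round selects $m'$ rather than $m$ with odds $re^{-a(m')}:e^{-a(m)}$. By Theorem 1, the number of vetoes is Poisson with mean $V_{m^*}-a(m^*)\le3/8$. The final odds are therefore $re^{-V_{m'}}:e^{-V_m}$, as in (3). The expected number of rounds is at most $e^{3/8}$.

In a step of size at most $k$, (2) gives $f_0\ge E(m_0)-\lambda k$. Thus both $V_m-f_0$ and $\theta-f_0$ are at most

$$E(m)-E(m_0)+\lambda k-\log q(m'\mid m)+\xi_+ .\tag{14}$$

There are at most $(p+1)^k$ models of size at most $k$. Hence, given $m$,

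$$\Pr\{|m'|\le k,\ -\log q(m'\mid m)>k\log(p+1)+x\}\le e^{-x}.$$

Also $\Pr(\xi>x)\le e^{-x}$. Theorem 1 and Wald's identity now give, with $\kappa=\kappa_k(m_0)$,

$$\mathbb E[C_t\mathbb 1(k_t\le k)\mid m]=O\Big(k^4L^2\kappa^{-2}\big\{kL+\Gamma+(E(m)-E(m_0))_+\big\}^2\Big)\mathbb 1(|m|\le k).\tag{15}$$

By reversibility, $P^t(m_0,m)\le\pi(m)/\pi(m_0)=e^{E(m_0)-E(m)}$. The state $m$ at any fixed time therefore satisfies

$$\Pr\{|m|\le k,\ E(m)-E(m_0)>k\log(p+1)+x\}\le e^{-x}.\tag{16}$$

Integrating (15) with this bound proves the theorem. ∎

A poor anchor thus affects the cost but not the law of the chain. Every mixing bound and error bound for $P$ applies unchanged. If the anchor is a posterior draw, Proposition 1 shows that $\Gamma=O(kL)$ with probability at least $1-\delta$.

**Remark 1.** Locating a row takes a number of operations polynomial in $k$, $G$ and $L$. The number of distinct sketch entries used is at most $O(k^3L^5)$ times the bound on rows. A stage solves $2d+1$ convex problems on the subsample and evaluates $V_m$ at most once, while a copy of $Z$ needs at most four evaluations. In linear regression all of these are linear algebra. Since the tails above are exponential, the expected number of operations per step is then polynomial in $k$, $L$ and $\Gamma$.

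**Remark 2.** Exactness holds for any computable ratio $r$, including the auxiliary-variable ratio of mode jumping MCMC (Hubin and Storvik, 2018). The cost of generating proposals is not included in our bounds.

We now remove the need for a good starting model. The idea is that the term $\omega$ in (12) can only be large when the union model is better than the anchor. Insert the following test after step 2 of Algorithm 1.

> **Restart test.** If $\inf_Q\hat f<f_0-\lambda|A|-2$, abandon the current step, move the chain to $A$, and make $A$ the anchor.

Lachmann et al. (2022) keep a running best fit for each model. This test keeps a single one for the whole model space.

**Theorem 3.** *Suppose that preprocessing succeeds. Run Algorithm 2 with the restart test from any anchor, for example the empty model.*

*(i) Every restart strictly enlarges the anchor and increases its posterior probability. In particular, at most $k$ restarts occur while all steps have size at most $k$.*

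*(ii) Fix $T$, $k\ge1$ and $\kappa>0$. Among the first $T$ steps, consider those of size at most $k$ whose anchor has $\kappa_k\ge\kappa$. Apart from the fits and gradients at new anchors, the expected total number of rows that they read is $O(Tk^6L^4/\kappa^2)$.*

*(iii) If $P$ is irreducible, the visit frequencies converge almost surely to $\pi$. They satisfy the same central limit theorem as under $P$.*

*Proof.* If the test fires, (7) gives $v_A+\lambda|A|<f_0-2+\zeta<v_{m_0}$. Thus $A\supsetneq m_0$, and (2) gives $E(A)<E(m_0)$. This proves (i).

If the test does not fire, then $\omega\le\lambda|A|+3$. We use this instead of (13) and obtain (15) without $\Gamma$. Lemma 4 covers all anchors simultaneously, so their adaptive choice causes no difficulty.

Call the period between restarts an epoch. By (i), only the first $k+1$ epochs can contain steps of size at most $k$. Each epoch is an initial segment of a chain with kernel $P$ started at its anchor, namely the chain obtained by ignoring the test. For a state $m$ of this chain, put

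$$\Xi=\big(E(m)-E(m_0)-k\log(p+1)-\log(k+1)\big)_+\,\mathbb 1(|m|\le k).$$

By (16), $\mathbb E\,\Xi^2\le2/(k+1)$ at each time within each epoch. The sum over $k+1$ epochs and $T$ times is at most $2T$. The squared term in (15) is now $O(k^2L^2+\Xi^2)$, which proves (ii).

There are at most $p$ restarts, so the time $\sigma$ of the last one is almost surely finite. Fix $s$ and disable the test after time $s$. The resulting process has kernel $P$ from then on, so it obeys the strong law and the central limit theorem for finite irreducible chains. It coincides with the actual process on the event $\{\sigma\le s\}$. Letting $s\to\infty$ proves (iii). ∎

Finally, we treat linear regression with unknown variance. Let $\mathrm{RSS}_m$ be the residual sum of squares, and consider

$$\pi(m)\propto e^{-c(m)}(s_0+\mathrm{RSS}_m)^{-n'/2},\qquad s_0>0,\quad n'\ge n/2,\quad0\le c(m)\le\lambda|m|,\tag{17}$$

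where $n$ is the sample size before padding. After centring, Zellner's $g$-prior has this form, with $n'=n-1$, $s_0=\|\mathbf y\|^2/g$ and $c(m)=c_0(m)+\frac{|m|}2\log(1+g)$.

**Corollary 1.** *With the changes to Algorithm 2 described below, Theorems 2 and 3 hold for the Barker chain with target (17). They hold with $\kappa=1$, for every design and every response.*

*Proof.* Fit the anchor exactly. Rescale $\mathbf y$ and $s_0$ so that $f=(s_0+\|\mathbf y-X\beta\|^2)/2$ has $f_0=n'/2$. This changes neither $\pi$ nor the functions $e_S$. We apply Theorem 1 in case (B). Up to a constant, $E(m)=c(m)+\psi(v_m)$ with $\psi(v)=\frac{n'}2\log v$.

Make three changes to Algorithm 2.

- Replace any value $a(m)<n'/4$ by the exact $v_m$, and use $Z=v_m$ for that model.
- Define $\theta$ by $\psi(\theta)=\psi(a(m))+\log r+\xi$.
- Multiply the Poisson mean by an independent gamma variable with shape $n'/2$ and rate $a(m^*)$. No copies are drawn when $a(m^*)$ is exact.

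The probability of no veto is now $\{a(m^*)/v_{m^*}\}^{n'/2}$, so the final odds are those of Barker's rule for (17). The gamma variable has mean at most two whenever it is used. Hence the expected numbers of rounds and copies remain bounded.

The function $\psi$ is concave with $\psi'(f_0)=1$. Therefore

$$f_0-v_A\le\psi(f_0)-\psi(v_A)\le E(m_0)-E(A)+\lambda|A|,$$

which gives (13) and Theorem 3(i). Moreover, $\min\{(v-f_0)_+,n'\}\le2\{\psi(v)-\psi(f_0)\}_+$. Thus twice the positive part of (14) bounds $v_m-f_0$ and $\theta-f_0$, unless it is at least $n'$. In that case the claimed cost is already of order at least $n$, and no call reads more than $O(n)$ rows. The same applies when step 3 of Algorithm 1 returns $a(m)<n'/4$, because then $\omega\ge n'/4-1$. ∎

## 4 Examples

The two examples below show that both parameters in Theorem 2 are needed.

Call a scheme *column-wise* if it stores a bit string for each covariate, computed from that column, the response, the offsets, the anchor's columns and shared randomness. The strings may be arbitrarily long, and we count only the bits read during a step. Apart from its use of real numbers, our method has this form.

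Suppose that two parties each hold one column. They can simulate a step of a column-wise scheme by exchanging the bits that it reads. We use two results on randomised communication with error at most $1/3$. Each of the following tasks needs $\Omega(N)$ bits:

- distinguishing $a^\top b\ge\sqrt N$ from $a^\top b\le-\sqrt N$ for $a,b\in\{\pm1\}^N$ (Chakrabarti and Regev, 2012);
- deciding whether $a,b\in\{0,1\}^N$ have a common nonzero coordinate (Kalyanasundaram and Schnitger, 1992).

The protocols below have error less than $1/5$ for large $N$, so Markov's inequality transfers these bounds to the expected number of bits. Both examples use target (B) and the uniform model prior, so $\lambda=\frac12\log n$. The proposal swaps two given models $m_0$ and $m'$.

### 4.1 Example 1: a poor anchor

**Proposition 2.** *There are linear regressions with $p=4$ and $\Gamma=O(\sqrt n)$ on which any column-wise simulation of one step of $P$ reads $\Omega(n)$ bits in the worst case.*

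*Proof.* Let $n=N+3$, and let $e_1,e_2,e_3$ be the first coordinate vectors. Place $a,b\in\{\pm1\}^N$ on the remaining rows. Take

$$X_1=X_2=e_1,\qquad X_3=e_2+a/\sqrt N,\qquad X_4=e_3+b/\sqrt N,\qquad\mathbf y=u(e_1+e_2+e_3),$$

with $u^2=16\sqrt N$. Let $m_0=\{1,2\}$ and $m'=\{3,4\}$. Then $\Gamma\le u^2+\log n$. With $\varrho=a^\top b/N$,

$$E(m')-E(m_0)=\frac{u^2}2-\frac{u^2}{2+\varrho}=\frac{u^2\varrho}{4+2\varrho}.$$

This exceeds $2$ if $a^\top b\ge\sqrt N$, and is below $-2$ if $a^\top b\le-\sqrt N$. The acceptance decision therefore solves the first communication task. ∎

The exponent two of $\Gamma$ in Theorem 2 thus cannot be lowered for column-wise schemes.

### 4.2 Example 2: small fitted variances

**Proposition 3.** *There are logistic regressions with offsets, with $p=2$, $\Gamma\le3$ and $1/\kappa_2=O(n^3)$, on which any column-wise simulation of one step of $P$ reads $\Omega(n)$ bits in the worst case.*

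*Proof.* Let $n=N+4$, $u=\log(10N)$ and $a,b\in\{0,1\}^N$. Row $i\le N$ has response zero and predictor $u(2a_i\beta_1+2b_i\beta_2-3)$.

For each $j\in\{1,2\}$, add two rows with responses zero and one and predictor $s(\beta_j-1)$. Up to a constant, which we drop, they contribute $\chi(s(\beta_j-1))$, where $\chi(x)=2\log\cosh(x/2)$. Choose $s>0$ with $\chi(s)=\lambda+1$.

Let $m_0=\emptyset$ and $m'=\{1,2\}$. Then $E(m_0)\in[2\lambda+2,\,2\lambda+2.1]$, and every model has $E\ge2\lambda$. Hence $\Gamma\le3$. Also $1/\min_iw_i=O(n^3)$.

If $a$ and $b$ have no common nonzero coordinate, the point $\beta=(1,1)$ gives $E(m')\le2\lambda+0.1$. The acceptance probability then exceeds $0.85$. Otherwise, either some $\beta_j<7/8$, or a common row has predictor at least $u/2$. Thus $E(m')\ge2\lambda+\min\{\chi(s/8),u/2\}$, and the acceptance probability tends to zero. The decision therefore solves the second communication task. ∎

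Some power of $1/\kappa$ is thus unavoidable for column-wise schemes.

## 5 Discussion

We have shown that the full-data likelihood evaluation in the approach of Lachmann et al. (2022) can be removed, while retaining exactly the behaviour of a full-data chain. For linear regression this needs no assumption on the data. Up to logarithmic factors, the sample size and the number of MCMC steps then enter the total cost additively.

The result has several limitations. The power $k^6$ and the constants are large, so the bounds establish how the cost scales and do not promise a gain at moderate $n$. We have not implemented the method. The size $k$ includes the anchor, which restarts may enlarge. The method also inherits the mixing of the chain that it simulates. For logistic regression with target (G), it reduces each MLIK computation to a small weighted data set, but the integral must still be evaluated there. Finally, Condition 1 excludes Poisson regression.

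Two questions remain open. One is the smallest possible power of $k$. The other concerns covariates that are generated during the run, as in the nonlinear models of Lachmann and Hubin (2023). With the present method, each new covariate requires its own preprocessing.
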